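# When Can an Agent Forget Its Actions? A Trichotomy for Iterated Belief Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief evolution corrects an erroneous belief by tracing each observation back through the history of actions. We determine when this history can be forgotten. Our setting has $n$ Boolean fluents and observations of single fluents. An action either swaps two fluents or applies one of finitely many deterministic schemas to arbitrary fluents. We assume that the schemas can increase the number of true fluents if and only if they can decrease it.

There are exactly three cases. If the schemas never increase Hamming distance, then naive iteration of update and Dalal revision on a single believed state is surprised at most $n$ times. Otherwise, naive iteration on a single state can be surprised forever under every deterministic revision rule. If the schemas are nevertheless affine, conjunctive or disjunctive, then belief evolution with a suitable operator uses $O(n^2)$ bits and is surprised at most $n+1$ times. In every remaining case the history is incompressible: on worst-case histories of length $H$, the best randomized agent with $m\ge n^2$ bits is surprised $\min(H,2^n)/m$ times, up to factors and additive terms polynomial in $n$. This lower bound persists when the initial state is known and one action may fail unnoticed.

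## 1. Introduction

An agent that knows the state of a deterministic world needs no record of its past. It stores the state and updates it after each action. Hunter and Delgrande (2011) observed that matters change when the agent's beliefs may be wrong. An unexpected observation is then evidence about the initial state, and its meaning depends on the actions executed since. Their *belief evolution* operators therefore have the form

$$(\textit{InitialBeliefs} * \textit{RegressedObservations})\diamond \textit{Actions},$$

where $*$ is revision and $\diamond$ is update.

This recipe consults the entire history, which a long-lived agent cannot store. In this paper, we ask whether that cost belongs to the recipe or to the problem. We allow every representation of beliefs, including approximate and randomized ones. We ask only that the agent should not keep being surprised by what it sees.

### 1.1 Contributions to Existing Research

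Our main contribution is a classification of action languages. It applies to observations of single fluents and to deterministic Boolean schemas, together with swaps, that may act on any fluents. The schemas must be *renewable*: they can raise the number of true fluents exactly when they can lower it. This holds whenever fluents can be set unconditionally to true and to false, and whenever all actions are reversible.

For each such language, either naive iteration suffices, or the history can be summarized in $O(n^2)$ bits, or no useful summary exists. In the last case we find the optimal trade-off between memory and surprise up to polynomial factors. It is attained by running belief evolution on blocks of history stored verbatim, or else by guessing states at random.

The second contribution is the structural result behind the last case. We describe exactly which maps an irreversible language of this kind can implement while restoring all auxiliary fluents. Neither copying nor erasure is assumed to be available.

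The third contribution concerns fallible actions, which Hunter and Delgrande left for future work. The first two cases tolerate faults at linear cost. In the third, one unnoticed failure is as damaging, up to polynomial factors, as complete ignorance of the initial state.

## 2. Preliminaries

### 2.1 Motivating Example

Consider a laboratory in which each fluent says whether some beaker contains acid. Beakers can be exchanged, filled ($x\mapsto 1$), emptied ($x\mapsto 0$), and poured into one another:

$$\mathit{pour}(x,y)=(0,\;x\vee y).$$

A mistaken belief about one beaker never becomes a mistaken belief about two. The agent can therefore correct errors where it finds them.

Now add the action

$$\mathit{sample}(x,y)=(x,\;x\vee y).$$

Errors now spread, and correcting a sample need not correct its source. The agent should remember which original beakers have contributed to which present ones.

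Finally, add a version of the litmus test, in which the paper turns red if it is litmus paper and the liquid is acid:

$$\mathit{dip}(l,a,r)=(l,\;a,\;r\vee(l\wedge a)).$$

We will see that, if any fluent may play any role in these actions, no summary of polynomial size protects the agent from exponentially many surprises.

### 2.2 Action Schemas and Transition Systems

A *state* is a string in $\{0,1\}^n$. We write $|s|$ for the number of ones in $s$, called its *weight*. We write $\bar s$ for the complement of $s$, and $d$ for Hamming distance.

A *schema* is a map $g:\{0,1\}^p\to\{0,1\}^p$. Throughout, $\Gamma$ is a finite set of schemas, and implicit constants may depend on $\Gamma$. An *action* either swaps the values of two fluents or applies some $g\in\Gamma$ to an ordered tuple of distinct fluents. All other fluents are unchanged.

**Definition 1** *A schema $g$ is* non-expansive *if $d(g(u),g(v))\le d(u,v)$ for all $u,v$. It is* affine *if each output is an affine function over $\mathbb F_2$. It is* conjunctive (disjunctive) *if each output is a constant or a conjunction (disjunction) of inputs. The set $\Gamma$ has one of these properties, or is* monotone, *if all its members do. We call $\Gamma$* rich *if it is not non-expansive, not affine, not conjunctive and not disjunctive.*

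By the triangle inequality, a schema that is not non-expansive sends some adjacent pair $u,u'$ to strings at distance at least 2. We call this pair an *expanding edge*.

For any length-preserving map $g$, put $\Delta_g(u)=|g(u)|-|u|$.

**Definition 2** *The set $\Gamma$ is* renewable *if the numbers $\Delta_g(u)$, for $g\in\Gamma$, are either all zero or include both signs.*

Let $W$ be the set of finite sums of these numbers. A submonoid of $\mathbb Z$ containing both signs is a group, so $W$ is a group when $\Gamma$ is renewable. Every set of bijective schemas is renewable, since $\sum_u\Delta_g(u)=0$ for a bijection.

### 2.3 Belief Evolution and Naive Iteration

An *observation* is a literal, identified with the set of states satisfying it. A *history* is a sequence of actions and observations. It is *truthful* if, for some initial state, every observation is true when made. Histories are truthful unless we say otherwise.

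A *belief state* is a non-empty set of states. Let $\kappa$ be the initial belief state, and let $*$ be an AGM revision operator (Alchourrón, Gärdenfors, & Makinson, 1985). Thus $\kappa*V$ consists of the minimal elements of $V$ in a total pre-order whose minimal states are those in $\kappa$.

Given a history, let $F$ be the composition of its actions, and let $V$ be the set of initial states consistent with its observations. Belief evolution gives the current belief state

$$F(\kappa*V). \tag{1}$$

*Naive iteration* keeps a single believed state $b$ and applies each action to it. On observing $\alpha$, it replaces $b$ by $\rho(b,\alpha)$. The *revision rule* $\rho$ is any function with $\rho(b,\alpha)\in\alpha$, and with $\rho(b,\alpha)=b$ when $b\in\alpha$. Dalal's (1988) rule changes only the observed fluent. Methods that keep sets of states fall under the next definition.

### 2.4 Memory and Surprise

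**Definition 3** *An* $m$-bit agent *has at most $2^m$ memory states, each labelled by a belief state. Its next memory state is an arbitrary, possibly random, function of its present memory state and the next event. It is* surprised *by an observation $\alpha$ if its belief state just beforehand is not contained in $\alpha$.*

The agent knows the transition system, its initial memory state may be random, and its computing power is unlimited. Let $S_\Gamma(n,m,H)$ be the infimum, over $m$-bit agents, of the maximum expected number of surprises on a truthful history of length at most $H$. The history does not depend on the agent's random choices.

## 3. The Trichotomy

**Theorem 1** *Let $\Gamma$ be renewable and let $n$ be sufficiently large. Exactly one of the following cases applies.*

1. *$\Gamma$ is non-expansive. Naive iteration with Dalal's rule is then surprised at most $n$ times on every truthful history.*

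2. *$\Gamma$ is not non-expansive, but it is affine, conjunctive or disjunctive. For every initially believed state, belief evolution with a suitable AGM operator can then be carried out in $O(n^2)$ bits. It is surprised at most $n+1$ times on every truthful history.*

3. *$\Gamma$ is rich. There is then a constant $c=c(\Gamma)$ such that, for all $m\ge n^2$ and $H\ge1$,*
$$n^{-c}\,\frac{\min(H,2^n)}{m}-1\;\le\; S_\Gamma(n,m,H)\;\le\; n^{c}\left(\frac{\min(H,2^n)}{m}+1\right).$$

*In cases 2 and 3, for every revision rule and every initially believed state, naive iteration is surprised infinitely often on some infinite truthful history.*

The proof occupies §4–§6.

**Example** The three laboratories of §2.1 fall into cases 1, 2 and 3, respectively. The set $\{\mathit{dip}\}$ shows that renewability cannot be omitted. It is rich, but *dip* never makes a fluent false. An agent can follow the swaps and believe true exactly what it has seen to be true. This agent is surprised at most $n$ times.

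## 4. When the History Can Be Forgotten

### 4.1 Naive Iteration

**Proposition 1** *If $\Gamma$ is non-expansive, then naive iteration with Dalal's rule is surprised at most $n$ times.*

**Proof** The distance between the believed state and the true state starts at no more than $n$. Actions do not increase it, and each surprise decreases it by one. □

We might hope to handle other languages by choosing a better revision rule. The next result rules this out.

**Proposition 2** *Suppose that $\Gamma$ is renewable and not non-expansive, and that $n$ is large. For every revision rule and initially believed state, naive iteration is surprised infinitely often on some truthful history.*

**Proof** Call a pair $(b,s)$ of believed and true states *live* if $|s|=\lfloor n/2\rfloor$ and $s\notin\{b,\bar b\}$. Choose the true initial state so that the initial pair is live. It suffices to pass from any live pair to another while causing a surprise.

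We first arrange that $d(b,s)\ge2$. If $d(b,s)=1$, then $b$ and $s$ share at least $\lfloor n/2\rfloor-1$ zeros and at least that many ones. Apply an expanding edge to the differing fluent and suitable shared fluents. The distance is now at least 2 and is bounded by a constant. Since $W$ is a group, a bounded number of actions on further shared fluents restores the weight of $s$. The pair is again live.

Let $D$ be the set of fluents on which $b$ and $s$ differ. Let $Z$ be a largest set on which $b$ is constant, so $|Z|\ge\lceil n/2\rceil$. If $s$ were constant on $Z$, its weight would force it to take the other value everywhere outside $Z$. We would then have $s\in\{b,\bar b\}$. Hence $Z$ meets both $D$ and its complement.

Since $|D|\ge2$, we can choose $i\in D$ so that $Z'=Z\setminus\{i\}$ still meets both. Permutations of $Z'$ fix $b$ and the value $s_i$, and they send $s$ to at least $|Z'|\ge3$ different states.

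Let $\alpha$ be the true literal for fluent $i$, and put $b'=\rho(b,\alpha)$. Use swaps within $Z'$ to reach a true state $s'\notin\{b',\overline{b'}\}$, and then observe $\alpha$. This is a surprise, and $(b',s')$ is live. □

### 4.2 Belief Evolution with a Compressed History

**Proposition 3** *Suppose that $\Gamma$ is affine, conjunctive or disjunctive, and let $\kappa=\{b_0\}$. For a suitable AGM operator, (1) can be maintained in $O(n^2)$ bits and yields at most $n+1$ surprises.*

**Proof** In the affine case, $F$ is an affine map and $V$ is an affine subspace. Each takes $O(n^2)$ bits. Under any AGM operator, a surprising observation excludes some member of $V$ and so lowers its dimension. This happens at most $n$ times.

In the disjunctive case, each coordinate of $F$ is a constant or a disjunction of initial fluents. Rank $b_0$ first and the other states by decreasing weight. Let $Z$ be the set of initial fluents occurring in disjunctions that have been observed false. Let $t$ be the state that is false exactly on $Z$.

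Every member of $V$ lies below $t$ coordinatewise. The state $t$ satisfies the negative observations by construction and the positive ones by monotonicity. Hence $t$ is the unique heaviest member of $V$. Therefore $\kappa*V$ is $\{b_0\}$ while $b_0\in V$, and is $\{t\}$ afterwards.

It suffices to store $F$, $Z$, and whether $b_0$ has been refuted. One surprise may refute $b_0$. Each later surprise is a negative observation that enlarges $Z$. The conjunctive case is dual. □

## 5. The Power of Rich Schemas

To defeat an agent, a history must set it many hard questions about one hidden state. With only $n$ fluents, the workspace for each question must be reused. Moreover, it must be restored by actions that do not depend on the hidden state, since the agent sees the actions. We show that rich, renewable schemas always allow this.

**Definition 4** *The set $\Gamma$* computes *a map $F$ if, for some fixed string $z$, one action sequence takes $(x,z)$ to $(F(x),\gamma(x))$ for all $x$. The string $\gamma(x)$ is the* garbage. *If we can have $\gamma(x)=z$ for all $x$, then $\Gamma$* implements *$F$.*

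We use a consequence of Post's (1941) classification. Suppose that a clone of Boolean functions contains both constants and is not contained in the affine, the conjunctive or the disjunctive functions. Then it consists either of all monotone functions or of all functions.

**Lemma 1** *A rich $\Gamma$ computes every monotone map. If it is not monotone, it computes every map.*

**Proof** Computed maps are closed under serial and parallel composition, supplying constants, and discarding outputs. An expanding edge computes a map from one bit $x$ to two bits, each equal to $x$ or $\neg x$.

If $\Gamma$ is monotone, both bits equal $x$. Otherwise, some output of a schema decreases along an edge. This computes negation, which we use to correct the two bits. In either case $\Gamma$ computes $x\mapsto(x,x)$.

It therefore computes every tuple of functions from the clone generated by the constants and the coordinates of its schemas. Post's classification finishes the proof. □

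### 5.1 Merging Garbage

Let $\mu$ be the greatest common divisor of the numbers $\Delta_g(u)-\Delta_g(v)$, for $g\in\Gamma$. Congruence modulo 0 means equality. An action changes the weights of any two states by amounts that are congruent modulo $\mu$. We show that this is the only obstacle to merging two strings.

**Lemma 2** *Let $\Gamma$ be rich.*

1. *If $\Gamma$ is monotone, then some schema is not injective, and $\mu=1$.*
2. *Suppose that some schema is not injective. If $y,y'$ have the same length and $|y|\equiv|y'|\pmod\mu$, then for some string $z$ one action sequence takes $(y,z)$ and $(y',z)$ to the same state.*

**Proof** We may append constants shared by both strings whenever needed, provided we use only finitely many.

Suppose first that $\Gamma$ is monotone. Take a schema $g$ of arity $p$ with an expanding edge, and extend this edge to a maximal chain in $\{0,1\}^p$. Along its $p$ steps, the increments of $|g(\cdot)|$ are non-negative and sum to at most $p$. One increment is at least 2, so another is 0.

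Thus $g(v)=g(v')$ for some adjacent $v<v'$. This gives $\Delta_g(v)-\Delta_g(v')=1$, proving (1). It also proves (2) in the monotone case, because this edge removes the differences between $y$ and $y'$ one at a time.

Now suppose that $\Gamma$ is not monotone. Define the *profile* of two strings by

$$P(u,v)=\bigl(|\{i:u_i>v_i\}|,\;|\{i:u_i<v_i\}|\bigr).$$

We must reach profile $(0,0)$. Whenever the current profile is at least $P(u,v)$ in both coordinates, we can apply $g$ to fluents on which the two states read $u$ and $v$. This changes the profile by

$$\delta_g(u,v)=P(g(u),g(v))-P(u,v).$$

Let $\Lambda\subseteq\mathbb Z^2$ be the monoid generated by these vectors. It is closed under exchanging the two coordinates.

*Lowering a profile.* Choose $g$ and $u\ne u'$ with $g(u)=g(u')$, and put $q=d(u,u')$. The moves for $(u,u')$ and $(u',u)$ subtract $P(u,u')$ and $P(u',u)$. Together they subtract $(q,q)$ from any profile that is at least $(q,q)$.

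*Raising a profile.* By Lemma 1, $\Gamma$ computes $x\mapsto(x,x,\neg x,\neg x)$. Applied to a differing fluent, this strictly increases both coordinates of the profile. Applying it next to a differing fluent of the opposite kind adds the mirror image of that increase. Hence, for some fixed $e>0$, we can add $(e,e)$ to any non-zero profile.

*Identifying $\Lambda$.* The monoid $\{j:(j,j)\in\Lambda\}$ contains $e$ and $-q$, so it is a group. Each $\delta\in\Lambda$ and its mirror image sum to a diagonal vector, whose negative lies in $\Lambda$. Hence $-\delta\in\Lambda$, and $\Lambda$ is a group.

We may assume that $u_i=1$ and $u'_i=0$ for some $i$. For every $v$, the group $\Lambda$ contains

$$\delta_g(u,v)-\delta_g(u',v)=P(u',v)-P(u,v).$$

For $v=0$ this vector is $(|u'|-|u|,\,0)$. For the $i$th unit vector it is $(|u'|-|u|+1,\,1)$. Thus $(1,1)\in\Lambda$. The coordinates of $\delta_h(v,v')$ differ by $\Delta_h(v)-\Delta_h(v')$ for every $h\in\Gamma$, so

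$$\Lambda=\{(a,b):a\equiv b\pmod\mu\}.$$

*Merging.* Assume $y\ne y'$. The coordinates of $P(y,y')$ differ by $|y|-|y'|$, so $-P(y,y')$ is a sum $\delta_1+\dots+\delta_j$ of generators. First raise the profile by a multiple of $(eq,eq)$ large enough that these $j$ moves can be performed in succession. After performing them, the profile is a multiple of $(q,q)$. Lower it to zero. □

### 5.2 Implementing Maps

**Theorem 2** *Let $\Gamma$ be rich and renewable, and suppose that some schema is not injective. Then $\Gamma$ implements $F:\{0,1\}^p\to\{0,1\}^p$ if and only if*

1. *$F$ is monotone in case $\Gamma$ is monotone, and*
2. *the numbers $\Delta_F(x)$ lie in $W$ and are congruent to one another modulo $\mu$.*

**Proof** Condition 1 is necessary because compositions of monotone maps are monotone. Condition 2 is necessary because $\Delta_F(x)$ is the sum of the weight changes made by the individual actions.

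Conversely, Lemma 1 gives a computation of $F$ with garbage $\gamma(x)$. Its total weight change is independent of $x$ modulo $\mu$. By condition 2, all garbage strings therefore have congruent weights.

If there are two different garbage strings, merge them by Lemma 2, acting only on the garbage and on new auxiliary fluents. This reduces the number of different garbage strings and preserves their congruence. After finitely many repetitions, we have a sequence taking $(x,z)$ to $(F(x),\gamma)$, where $\gamma$ does not depend on $x$.

The total weight change $\Delta_F(x)+|\gamma|-|z|$ lies in $W$, as does $\Delta_F(x)$. Since $W$ is a group, we can write

$$|z|-|\gamma|=\Delta_{g_1}(u_1)+\dots+\Delta_{g_j}(u_j).$$

Append $u_1,\dots,u_j$ to the auxiliary string, and finish by applying $g_i$ to $u_i$ for each $i$. The final auxiliary string is now a fixed string with the same weight as the initial one. Swaps restore it exactly. □

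The *Fredkin gate* swaps its second and third inputs when its first is true. Aaronson, Grier and Schaeffer (2017) prove that every non-affine bijective schema implements it, given swaps. Their result covers the one situation that Theorem 2 omits.

**Corollary 1** *Every rich, renewable $\Gamma$ implements either the Fredkin gate or every length-preserving monotone map.*

**Proof** If $\Gamma$ is monotone, Lemma 2 gives a non-injective schema and $\mu=1$. Then $W=\mathbb Z$, and condition 2 of Theorem 2 is vacuous. If $\Gamma$ is not monotone and some schema is not injective, Theorem 2 applies to the Fredkin gate, which preserves weight. Otherwise all schemas are bijective and one is not affine. □

In either case, given two fluents holding $c$ and $c'=\neg c$, we can swap two other fluents exactly when $c=1$, using $O(1)$ actions. In the monotone case we use the map

$$(c,c',u,v)\mapsto\bigl(c,\;c',\;(c'\wedge u)\vee(c\wedge v),\;(c'\wedge v)\vee(c\wedge u)\bigr).$$

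We call this operation a *flagged swap*.

## 6. When the History Must Be Kept

### 6.1 A Prediction Game

The next lemma is a variant of known memory lower bounds for learning (Shamir, 2014; Dagan & Shamir, 2018; Garg, Raz, & Tal, 2018). We prove the form that we need.

A random function $\chi_a:X\to\{\pm1\}$, with seed $a$, is *$\ell$-wise independent* if $\mathbb E\prod_{x\in Y}\chi_a(x)=0$ for every non-empty $Y\subseteq X$ with $|Y|\le\ell$.

**Lemma 3** *Let $\chi_a$ be $\ell$-wise independent, where $\ell=2(m+1)$, and let a secret $x$ be uniform in $X$. In each of $T$ rounds, a player sees a fresh seed $a$, guesses $\chi_a(x)$, and is told its value. Suppose that the player carries only $m$ bits between rounds and that*
$$T\le \frac{|X|}{256(m+1)}.$$
*Then the expected number of wrong guesses is at least $T/8$.*

**Proof** Fix the player's random choices. Let $a_t$ be the seed and $b_t$ the announced value in round $t$. Let $M_t$ consist of the memory after that round and one bit saying whether the guess was wrong. Then $M_t$ has at most $2^{m+1}$ values, and it is a function of $t$, $M_{t-1}$, $a_t$ and $b_t$.

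Let $Q$ be the distribution in which the $b_t$ are replaced by independent fair signs. Expectations below are under $Q$. Put

$$\xi_t(x)=b_t\chi_{a_t}(x),\qquad \beta_t(x)=\mathbb E[\xi_t(x)\mid M_1,\dots,M_t].$$

When the secret is $x$, the pair $(a_t,b_t)$ has density $1+\xi_t(x)$ with respect to $Q$. Hence $(M_1,\dots,M_t)$ has density

$$L_t(x)=\prod_{j\le t}(1+\beta_j(x)).$$

Under $Q$, this is a martingale starting at 1.

Condition on $M_1,\dots,M_{t-1}$. For any unit vector $c\in\mathbb R^X$, the $\ell$th moment of $\langle c,\xi_t\rangle$ is the same as for fully independent signs. It is therefore at most $\ell^{\ell/2}$. If a value $v$ of $M_t$ has probability $p_v>0$, take $c$ in the direction of the corresponding vector $\beta_t$. Jensen's inequality gives $\|\beta_t\|_2\le\sqrt{\ell}\,p_v^{-1/\ell}$. By concavity,

$$\mathbb E\|\beta_t\|_2^2\le \ell\sum_v p_v^{\,1-2/\ell}\le \ell\,(2^{m+1})^{2/\ell}=4(m+1).$$

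Stop $L_t(x)$ when it first exceeds 2, and let $L^*(x)$ be the stopped value at time $T$. Martingale increments are orthogonal, so

$$\frac1{|X|}\sum_x\mathbb E\,(L^*(x)-1)^2\le\frac4{|X|}\sum_{t\le T}\mathbb E\|\beta_t\|_2^2\le\frac{16T(m+1)}{|X|}\le\frac1{16}.$$

Draw $x$ uniformly and independently of the play under $Q$. By Chebyshev's inequality, $|L^*(x)-1|\le1/2$ with probability at least $3/4$. On this event the martingale was not stopped, so $L_T(x)\ge1/2$.

The number $E$ of wrong guesses is determined by $M_1,\dots,M_T$. It is at most $T$ and has mean $T/2$ under $Q$. Its mean in the real game is therefore

$$\mathbb E[L_T(x)E]\ge\tfrac12\left(\tfrac T2-\tfrac T4\right)=\tfrac T8.\qquad\square$$

### 6.2 Playing the Game with Actions

Let $\Gamma$ be rich and renewable. We divide a state into three parts $(x,y,z)$. The string $z$ is fixed and has length $O(\log n)$, the string $y$ has length 5, and $x$ has the remaining length $\nu$. Let $X$ be the set of strings of length $\nu$ and weight $\lfloor\nu/2\rfloor$. Then

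$$|X|\ge 2^\nu/(\nu+1)\ge 2^n/n^{O(1)}.$$

**Lemma 4** *For a suitable $z$, any $i\le\nu$, and any two positions of $y$, some sequence of $n^{O(1)}$ actions swaps those positions exactly when $x_i=1$. It works for all $x\in X$ and leaves $x$ and $z$ unchanged.*

**Proof** This is immediate if $\Gamma$ implements the Fredkin gate. Otherwise $\Gamma$ implements every length-preserving monotone map.

For $x\in X$, the fluent $x_i$ is false exactly when at least $\lfloor\nu/2\rfloor$ of the others are true. Threshold functions have monotone formulas of fan-in two and depth $O(\log\nu)$ (Valiant, 1984). We evaluate such a formula on $O(\log\nu)$ scratch fluents, using assignments of constants, copies, conjunctions and disjunctions. These are finitely many monotone maps, so one auxiliary string of constant length serves throughout.

We now have both $x_i$ and $\neg x_i$. Perform a flagged swap and reset the scratch fluents. □

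We next need independent functions that can be evaluated in this small workspace. We use the isolation argument of Valiant and Vazirani (1986).

**Lemma 5** *There are affine subspaces $U_1,\dots,U_R$ of $\mathbb F_2^\nu$, possibly empty, with $R=6\ell\nu(\nu+1)$, such that*
$$\chi_a(x)=(-1)^{\sum_j a_j[x\in U_j]}$$
*is $\ell$-wise independent for uniform $a\in\{0,1\}^R$.*

**Proof** It suffices that every non-empty set $Y$ of at most $\ell$ points meets some $U_j$ in exactly one point. Flipping $a_j$ then negates $\prod_{x\in Y}\chi_a(x)$.

Choose $h$ uniformly from $\{1,\dots,\nu+1\}$, and let $U$ be defined by $h$ uniformly random affine equations. Given $h$, the events $x\in U$ are pairwise independent and have probability $2^{-h}$.

For one value of $h$, the number $\lambda=|Y|2^{-h}$ lies in $(1/4,1/2]$. For that value, $|Y\cap U|=1$ with probability at least $\lambda-\lambda^2\ge3/16$. Thus $R$ independent choices all fail for $Y$ with probability less than $2^{-\ell\nu}$. There are at most $2^{\ell\nu}$ sets $Y$, so some choice works for all of them. □

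**Proposition 4** *The lower bound in case 3 of Theorem 1 holds.*

**Proof** We use Barrington's (1989) theorem. Given a Boolean formula of fan-in two and depth $h$, and a 5-cycle $\sigma$, it supplies a list of at most $4^h$ instructions. Each instruction selects one of two permutations of five points according to one input bit. Their product is $\sigma$ if the formula is true, and the identity otherwise.

Membership in $U_j$ is a conjunction of at most $\nu+1$ parity conditions, so it has a formula of depth $O(\log\nu)$. The permutation $(1\,2)(3\,4)$ is a product of 5-cycles, since these generate $A_5$. Each instruction can be executed on $y$ using swaps and Lemma 4. Hence $n^{O(1)}$ actions apply $(1\,2)(3\,4)$ to $y$ exactly when $x\in U_j$.

Put $\ell=2(m+1)$. Start in $(x,10000,z)$ with $x$ uniform in $X$, and repeat the following round.

1. Draw $a$, and execute the sequence for $U_j$ whenever $a_j=1$.
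2. Observe $y_1$, which is true exactly when $\chi_a(x)=1$.
3. Execute the same actions again, restoring the initial state.

The actions depend only on $a$, and a round has at most $(m+1)n^{c_1}$ events for a constant $c_1$.

An $m$-bit agent now gives a player for Lemma 3. The player guesses $+1$ exactly when the agent believes $y_1$, so every wrong guess is a surprise. Take

$$T=\left\lfloor\min\left(\frac{H}{(m+1)n^{c_1}},\;\frac{|X|}{256(m+1)}\right)\right\rfloor.$$

The expected number of surprises is at least $T/8$ on this random history, and hence on some fixed history. This gives the stated bound for a sufficiently large $c$. □

### 6.3 Matching Upper Bounds

**Proposition 5** *The upper bound in case 3 of Theorem 1 holds.*

**Proof** We describe two agents.

The first divides the history into blocks of $B=\lfloor m/n\rfloor$ events. An event takes $O(\log n)$ bits, so the agent can store the current block and one state $t$. It draws $t$ uniformly at the start of each block and believes the result of applying the block's actions to $t$. After a surprise, it redraws $t$ uniformly from the set $V$ of starting states consistent with the block. This is belief evolution under a uniformly random linear ranking, restarted in each block.

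The state $t$ is always uniform in $V$. An observation that shrinks $V$ to $V'$ is therefore a surprise with probability

$$1-|V'|/|V|\le\ln(|V|/|V'|).$$

These terms sum to at most $n$ in each block. The agent has at most $n\lceil H/B\rceil$ expected surprises.

The second agent draws a uniform set of $J=\min(2^n,\lfloor m/(n+1)\rfloor)$ candidates for the current state. It updates them after actions and discards those refuted by observations. It believes their fluent-by-fluent majority, and draws a new set when none survive.

Each surprise removes at least half of the survivors, so a set causes at most $n+1$ surprises. Each new set contains the true state with probability $J/2^n$, in which case it lasts forever. The agent has at most $(n+1)2^n/J$ expected surprises.

The better of the two agents gives the result. □

Propositions 1–5 together prove Theorem 1.

## 7. Fallible Histories and Individual Domains

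### 7.1 Fallible Actions and Observations

A *fault* is a false observation, a reported action that is not executed, or an executed action that is not reported. The agent sees only the reported history.

**Theorem 3** *Let $\Gamma$ be renewable and let $n$ be large.*

1. *In case 1, naive iteration with Dalal's rule is surprised at most $n+O(f)$ times on a history with $f$ faults.*
2. *In case 2, an $O(n^2)$-bit agent is surprised at most $(n+1)(f+1)$ times on such a history.*
3. *In case 3, the lower bound of Theorem 1 holds, with a larger $c$, even if the initial state is known and the only possible fault is one unexecuted action.*

**Proof** In case 1, each fault adds $O(1)$ to the distance used in Proposition 1, and directly causes at most one surprise.

In case 2, use the agent of Proposition 3, taking $b_0=1^n$ in the disjunctive case and dually in the conjunctive case. Restart it from the present time whenever $V$ becomes empty (affine case) or a surprise fails to enlarge $Z$ (other cases). Each phase has at most $n+1$ surprises, and each phase ending in a restart contains a fault.

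For case 3, put $D=\min(|X|,\lfloor H/n^2\rfloor)$. If $D=0$, the bound is trivial. Otherwise start in a known state $(x_0,10000,z)$ with $x_0\in X$. Choose permutations $\pi_1,\dots,\pi_D$ of the $\nu$ positions such that the strings $\pi_jx_0$ are distinct. Let $\pi_{D+1}$ be the identity.

For $j=1,\dots,D$, report the following stage. Swap $y_1$ and $y_2$ twice. Then apply $\pi_{j+1}^{-1}\pi_j$ to $x$ by flagged swaps, with $y_2$ as the flag and $y_1$ as its complement. After the last stage, swap $y_1$ and $y_2$ once more.

Suppose that the first swap of stage $j$ fails. The flag is then off in earlier stages and on from stage $j$ onwards. The permutations telescope, and the final state is $(\pi_jx_0,10000,z)$.

The reported history is the same for every $j$. Its length is $O(nD)$, which is at most $H/2$ for large $n$. Choose $j$ uniformly, and run the proof of Proposition 4 with these $D$ secrets and the remaining events. □

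### 7.2 Individual Reversible Domains

So far, schemas have been applicable to arbitrary fluents. For reversible actions, we can also treat a single transition system with no such symmetry. Up to polynomial factors in $n$, the least product of memory and surprises is the number of bits needed to record the net effect of a history.

**Proposition 6** *Let the actions of a transition system be bijections of $\{0,1\}^n$ generating a group $G$, and put $g=\log_2|G|$. Some agent with $O(n(g+\log n))$ bits is surprised at most $n$ times on every truthful history. Every $m$-bit agent has at least*
$$\frac18\left\lfloor\frac{g}{256\,n(n+1)(m+1)}\right\rfloor$$
*expected surprises on some truthful history.*

**Proof** Store the net effect $F\in G$ of the actions. For each surprise, also store the observation and the net effect at that time. Let $V$ be the set of initial states consistent with the stored observations, and believe the fluent-by-fluent majority of $F(V)$. Each surprise at least halves $V$, so there are at most $n$ of them.

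For the lower bound, let $\mathcal C$ be the family of sets $\{s:\pi(s)_i=1\}$ with $\pi\in G$ and $i\le n$. Then $|G|\le|\mathcal C|^n$. Let $X$ be a largest set of states on which $\mathcal C$ cuts out every subset. Sauer's (1972) lemma gives $|\mathcal C|\le(2^n+1)^{|X|}$, so $|X|\ge g/(n(n+1))$.

Start from a uniform state in $X$. In each round, choose a uniform subset of $X$, together with $\pi$ and $i$ that cut it out. Execute $\pi$, observe fluent $i$, and execute $\pi^{-1}$. Both maps are products of actions because $G$ is finite. Lemma 3 gives the result. □

## 8. Comparison with Related Work

### 8.1 Belief Evolution and Filtering

Hunter and Delgrande (2011) argue against naive iteration by an example and by their interaction properties P1–P5. They do not study memory or the number of surprises. Our criterion separates methods that their properties do not. When actions are bijective, every state is a possible outcome of every action sequence, and naive iteration satisfies P1–P5 for literal observations. Yet Proposition 2 shows that it can be surprised forever as soon as one schema has an expanding edge.

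Logical filtering seeks compact representations of the set of possible states (Amir & Russell, 2003). Circuit representations achieve size linear in the length of the history (Shahaf & Amir, 2007). Memory bounds for zero-error tracking have also been studied recently (Guo & Guo, 2026). Bounds for exact tracking do not apply to an agent that may discard information and make mistakes. Theorem 1 does, and shows that in rich languages such an agent cannot escape linear growth, up to polynomial factors and for $H\le 2^n$, while keeping its surprises polynomial.

### 8.2 Classifications of Gates

Post (1941) allows free copying. Mayr and Subramanian (1992) study gates without copying, and the use of an expanding edge in Lemma 1 comes from that work. Neither setting requires auxiliary bits to be restored. Aaronson, Grier and Schaeffer (2017) impose this requirement and classify reversible gates. Jeřábek (2018) gives a general Galois connection for operations with several outputs.

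To our knowledge, the explicit description for irreversible gates in Theorem 2 is new. Its proof borrows from Aaronson et al. the idea of tracking counts of bits in a lattice. Merging states two at a time is the standard method for synchronizing automata (Černý, 1964).

### 8.3 Learning with Bounded Memory

The works cited before Lemma 3 prove memory lower bounds for learning from a given distribution of examples. Comparison with a null distribution and truncation of likelihoods are ideas from that literature. Srinivas, Woodruff, Xu and Zhou (2022) prove related bounds for prediction with experts, and describe the pooling method used by our second agent. Prediction by majority is the halving method (Littlestone, 1988).

Those results take the hard questions as given. Our results identify which action languages can pose such questions indefinitely, using only $O(\log n)$ auxiliary fluents.

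## 9. Discussion

We have classified renewable Boolean action languages by what an agent must remember to correct its errors. It needs only its present belief, or a quadratic summary, or essentially the history itself until that history is exponentially long. In the third case, the dependence of belief evolution on the action history cannot be removed by any other method of belief change.

Several restrictions matter. The bounds concern worst-case histories, and the agent does not choose the actions. An agent free to design experiments may do much better. The upper bounds limit memory but not running time, and they assume literal observations. The lower bounds apply to any larger class of observations.

We have not classified languages that are not renewable, languages with typed or many-valued fluents, or individual irreversible transition systems. The example $\{\mathit{dip}\}$ shows that the first of these must contain further easy cases.
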